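# SVD Source and Relay Precoding Is Jointly Optimal for Cooperative MIMO-AF Systems with an Isotropic Direct Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—Without a direct link, the optimal precoders of a multiple-input multiple-output amplify-and-forward (MIMO-AF) relay system follow the singular value decompositions (SVDs) of its hops. With a direct link, joint design has relied on local search over matrices. We prove that SVD precoding with sorted mode pairing remains jointly and globally optimal whenever the direct link is isotropic, i.e. the law of its Gram matrix is unitarily invariant. This covers Rayleigh fading without transmit correlation, as well as scaled-unitary links. The precoders depend on the hop channels and on the law of the direct link, and the destination knows all channels. The result holds for any numbers of antennas and hops, at any signal-to-noise ratio, under per-node power limits, and for both ergodic rate and energy efficiency (EE). Only a power allocation remains. For two hops and a scaled-unitary direct link, we obtain the EE-optimal precoders without power limits in closed form up to one scalar root, and a single-letter formula for the linear relaying capacity. Without isotropy, SVD precoding can be suboptimal even when all channel matrices are diagonal.

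**Index Terms**—Energy efficiency, precoding, cooperative communication, MIMO, amplify-and-forward, statistical channel state information.

## I. INTRODUCTION

A MIMO-AF relay multiplies its received vector by a matrix and retransmits it. The central design question is how to choose this matrix together with the source precoder. When the destination node (DN) cannot hear the source node (SN), the answer is classical: diagonalize each hop by its SVD, and connect the modes in order of strength. This was proved for a white source in [1], [2], for joint design in [3], [4], and for several relay nodes (RNs) in series in [5]. The same structure is optimal for EE [6], [7].

Much less is known when the DN also hears the SN. This case was left open in [1], and the tutorial [8] describes the joint design as largely unsolved. Single-stream beamforming is studied in [9]. Taricco [10] gives a water-filling relay matrix for a known direct link, but keeps the source white. Héliot and Tafazolli [11], whose work is our starting point, optimize the EE by alternating between the two precoders. They use random restarts, since global optimality is not guaranteed, and they name partial channel state information (CSI) as the next problem to address. The closest exact joint solution is that of El Gamal, Mohseni and Zahedi [12] for a single-antenna relay with block processing. In matrix terms, all three of their channels are multiples of the identity.

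In this paper, we determine the jointly optimal precoder structure for arbitrary hop matrices and any isotropic direct link. This is a natural partial-CSI model: a relay can measure its own links, but not the link that bypasses it. We show that every choice of precoders is matched or outperformed by an SVD design that uses no more power at any node. The structure theorems for joint rate and EE design in [3]–[7] with perfect CSI are the case of a zero direct link. To our knowledge, no earlier result gives the jointly optimal multi-stream structure with a direct link and arbitrary hops.

The usual majorization proof does not carry over. It rotates the source covariance to save power while preserving the singular values seen by the relay, and this changes the rate of the direct link. We instead prove a commutator inequality that excludes every non-diagonal stationary point of a reduced problem. Obtaining commutation from stationarity is an old idea, used for instance by Fiedler [13]. Here stationarity alone yields a relation between two composite matrices, and the new step is to deduce from it that their constituents commute.

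Section II presents the model. Section III states the main theorem and derives it from four propositions. Section IV gives its consequences and shows that isotropy cannot simply be dropped. Section V concludes, and the Appendix contains the remaining proofs.

*Notation:* $|\cdot|$, $\mathrm{tr}\{\cdot\}$ and $\cdot^\dagger$ denote the determinant, trace and conjugate transpose of a matrix, and $\succeq$ is the positive semidefinite order. We write $[X,Y]=XY-YX$ and $[x]_+=\max\{x,0\}$. Singular values are listed in nonincreasing order and padded with zeros. Logarithms are natural.

## II. COOPERATIVE MIMO-AF FRAMEWORK

### A. System Model

An SN with $n$ antennas reaches the DN through $L\ge2$ hops, used in $L$ orthogonal phases. The other nodes have arbitrary numbers of antennas. The received signals are

$$y_0=H_0Rs+z_0,\qquad y_1=H_1Rs+z_1,\qquad y_l=H_lG_ly_{l-1}+z_l\quad(2\le l\le L),\tag{1}$$

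where $R\in\mathbb C^{n\times n}$ is the source precoder and $G_l$ is the precoder of the RN feeding hop $l$. The vectors $s,z_0,\dots,z_L$ are independent and $\mathcal{CN}(0,I)$, the noise variances being absorbed in the channels. The DN decodes from $y_0$ and $y_L$. For $L=2$, this is the signal model of [11].

Let $Q=RR^\dagger$, let $A_l=H_l^\dagger H_l$, and let $\Sigma_l$ be the covariance of $y_l$ for $l\ge1$. The transmit powers are

$$P_1=\mathrm{tr}\{Q\},\qquad P_l=\mathrm{tr}\{G_l\Sigma_{l-1}G_l^\dagger\}\quad(2\le l\le L).\tag{2}$$

The hop matrices $H_1,\dots,H_L$ are fixed and known. The direct link $H_0$ is random, independent of $s$ and the noises, and satisfies $\mathbb E\,\mathrm{tr}\{A_0\}<\infty$. The DN knows its realization, whereas the precoders depend only on its law. With $\Omega=\mathrm{Cov}(s\mid y_L)$, the chain rule gives the ergodic rate

$$R_\Sigma=I(s;y_L)+I(s;y_0\mid y_L,H_0)=\mathbb E\ln\left|\Omega^{-1}+R^\dagger A_0R\right|.\tag{3}$$

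*Definition 1:* The direct link is *isotropic* if $U^\dagger A_0U$ has the same law as $A_0$ for every fixed unitary $U$.

Rayleigh fading with arbitrary receive correlation and no transmit correlation is isotropic. So is a *scaled-unitary* link, by which we mean $A_0=hI$ for a constant $h$. In that case, knowing the realization of $H_0$ would not help the precoders. If the hops also fade, independently of $H_0$, the structure theorem below applies to each realization of the hops.

### B. Energy Consumption and SVD Designs

With the affine power model of [11], the energy consumed per nat is

$$E_b=\frac{P_c+\sum_{l=1}^L\Delta_lP_l}{R_\Sigma},\tag{4}$$

where $P_c>0$ is the circuit power and the $\Delta_l>0$ are amplifier inefficiencies. The EE is $1/E_b$.

Fix an SVD of each hop. Let $a_{l,1}\ge a_{l,2}\ge\cdots$ be the squared singular values of $H_l$, with left and right singular vectors $u_{l,i}$ and $v_{l,i}$. Let $r=\min_{l\ge1}\mathrm{rank}\,H_l$. An *SVD design* is

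$$R=\left[\sqrt{p_{1,1}}\,v_{1,1},\dots,\sqrt{p_{1,n}}\,v_{1,n}\right],\qquad G_l=\sum_{i=1}^r\sqrt{\frac{p_{l,i}}{1+a_{l-1,i}\,p_{l-1,i}}}\;v_{l,i}u_{l-1,i}^\dagger,\tag{5}$$

where $p_{l,i}\ge0$, and $p_{l,i}=0$ for $l\ge2$, $i>r$. Streams with $i>r$ use the direct link only.

Such a design has $P_l=\sum_ip_{l,i}$ and splits the relay path into scalar channels. By isotropy, its rate is

$$\Phi=\mathbb E\ln\left|\mathrm{diag}(g_1,\dots,g_n)+\mathrm{diag}(q_1,\dots,q_n)A_0\right|,\tag{6}$$

where $q_i=p_{1,i}$, $g_i=g(a_{1,i}q_i,t_i)$, and

$$g(c,t)=\left(1-\frac{tc}{1+c}\right)^{-1}=\frac{1+c}{1+(1-t)c},\qquad t_i=\prod_{l=2}^L\frac{a_{l,i}p_{l,i}}{1+a_{l,i}p_{l,i}}.\tag{7}$$

## III. JOINTLY OPTIMAL SOURCE AND RELAY PRECODING

**Theorem 1:** *Let the direct link be isotropic. For any precoders $R,G_2,\dots,G_L$, there is an SVD design whose ergodic rate is at least as large and whose transmit power at each node is no larger.*

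The proof has three steps. We replace the relay chain by $n$ numbers and one unitary matrix, show that the stationary points of the resulting problem are diagonal, and sort the pairing.

### A. Reduction of the Relay Chain

For given precoders and $l\ge2$, let $c_{l,i}$ be the squared singular values of $H_lG_l\Sigma_{l-1}^{1/2}$. These are the signal-to-noise ratios (SNRs) of hop $l$. Put

$$t_i=\prod_{l=2}^L\frac{c_{l,i}}{1+c_{l,i}},\qquad \widehat T=\mathrm{diag}(t_1,\dots,t_n),$$

so that $1>t_1\ge\dots\ge t_n\ge0$. For an $n\times n$ unitary $O$, define

$$J(R,O)=\mathbb E\ln\left|(I-CO\widehat TO^\dagger C)^{-1}+R^\dagger A_0R\right|,\qquad C=\left[I-(I+R^\dagger A_1R)^{-1}\right]^{1/2}.\tag{8}$$

**Proposition 1:** *There is a unitary $O$ such that $R_\Sigma\le J(R,O)$. Moreover,*

$$P_l\ge\sum_{i\le\mathrm{rank}\,H_l}\frac{c_{l,i}}{a_{l,i}}\qquad(2\le l\le L).\tag{9}$$

The proof, in Appendix A, uses the whitening and majorization techniques of multi-hop design [5], [14].

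### B. Structure of the Stationary Points

We now hold $\widehat T$ and $P_1$ fixed and vary $(R,O)$. Suppose in this subsection that $A_1\succ0$, $0<t_i<1$, and $R$ is invertible. Put

$$B=A_1^{-1},\qquad \widehat D=\widehat T^{-1}-I\succ0,\qquad S=RC^{-1}O.$$

Since $C^2=R^\dagger(Q+B)^{-1}R$, we have $SS^\dagger=Q+B$. Conversely, every $S$ with $SS^\dagger\succ B$ arises in this way: take $R=(SS^\dagger-B)^{1/2}$ and $O=CR^{-1}S$, which is unitary. Consider the following functions of $S$:

$$Q=SS^\dagger-B,\qquad K=B+S\widehat DS^\dagger,\qquad E=(Q^{-1}+K^{-1})^{-1}.\tag{10}$$

Here $K$ plays the role of the relay-path noise referred to the source, and $E$ is the error covariance left for the direct link to resolve. Indeed, $Q+K=S\widehat T^{-1}S^\dagger$ and $S^{-1}R=O^\dagger C$, so

$$R(I-CO\widehat TO^\dagger C)R^\dagger=Q-Q(Q+K)^{-1}Q=E.$$

Hence $J=\ln|Q|+\varphi(E)$, where $\varphi(E)=\mathbb E\ln|E^{-1}+A_0|$. To keep maximizers away from singular $Q$, we use

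$$J_\varepsilon=(1-\varepsilon)J+\varepsilon\ln|Q|=\ln|Q|+(1-\varepsilon)\varphi(E).\tag{11}$$

The following matrix statement is the core of the argument.

**Proposition 2:** *Let $E=\mathrm{diag}(e_i)\succ0$ and $N=\mathrm{diag}(\nu_i)$, with $0<\nu_i<1$, satisfy*

$$e_i\ge e_j\quad\Longrightarrow\quad\nu_i\ge\nu_j\ \text{ and }\ \frac{\nu_i}{e_i}\le\frac{\nu_j}{e_j}.\tag{12}$$

*Put $W=(I-N)E^{-1}$. Let $\lambda>0$, and let $Q$ be Hermitian with $Q\succeq E$ and $\lambda Q\succeq N$. Suppose that*

$$Y=W-\lambda I-Q^{-1}+Q^{-1}N+NQ^{-1}\tag{13}$$

*is positive definite and commutes with $\lambda Q-N$. Then $Q$ commutes with $E$.*

Appendix B gives the proof. In Appendix C we show that isotropy supplies (12) and that stationarity supplies the remaining hypotheses. This yields the next result.

**Proposition 3:** *Let the direct link be isotropic, $A_1\succ0$, $0<t_i<1$ and $0<\varepsilon<1$. At every stationary point of $J_\varepsilon$ on the set*

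$$\{S:\ SS^\dagger\succ B,\ \mathrm{tr}\{SS^\dagger-B\}=P_1\},$$

*the matrices $Q$, $K$, $E$ and $A_1$ have a common orthonormal eigenbasis. At such a point, $J$ equals (6) with $g_i=g(a_{1,i}q_i,t_{\pi(i)})$, where $\pi$ is a permutation and the $q_i>0$ are the eigenvalues of $Q$.*

### C. Mode Pairing and Joint Optimality

**Proposition 4:** *Let the direct link be isotropic, $a_{1,i}>0$, $0<t_i<1$ and $q_i>0$, with $(a_{1,i})$ and $(t_i)$ nonincreasing. The value of (6) with $g_i=g(a_{1,i}q_i,t_{\pi(i)})$ is at most its value for the identity permutation and some positive powers with the same sum.*

The proof is in Appendix D.

*Proof of Theorem 1:* The case $P_1=0$ is trivial. Otherwise, take $t$ and $O$ from Proposition 1. Let $\Phi^\star$ be the maximum of (6), with $g_i=g(a_{1,i}q_i,t_i)$, over $q_i\ge0$ with $\sum_iq_i=P_1$. We claim that

$$J(R,O)\le\Phi^\star.\tag{14}$$

Both sides are continuous in $(R,A_1,t)$, by dominated convergence and compactness of the power simplex. We may therefore assume that $R$ is invertible, $A_1\succ0$ and $0<t_i<1$.

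On the compact set of pairs $(R',O')$ with source power $P_1$, the function $J$ is continuous, and $\ln|R'R'^\dagger|$ tends to $-\infty$ at singular $R'$. Thus $J_\varepsilon$ has a maximizer with invertible $R'$, which gives a stationary point in $S$. By Propositions 3 and 4, $J\le\Phi^\star$ at this point. Consequently,

$$(1-\varepsilon)J(R,O)+\varepsilon\ln|RR^\dagger|\le(1-\varepsilon)\Phi^\star+\varepsilon n\ln(P_1/n).$$

Letting $\varepsilon\to0$ proves (14).

Now choose the SVD design whose source powers attain $\Phi^\star$ and whose relay powers are $p_{l,i}=c_{l,i}/a_{l,i}$ for $i\le r$. By (9), no node uses more power than before. For $i\le r$, this design reproduces $t_i$. For $i>r$, either $a_{1,i}=0$ or $t_i=0$, so $g_i=1$ both in the design and in $\Phi^\star$. Its rate is therefore $\Phi^\star\ge J(R,O)\ge R_\Sigma$. ∎

## IV. CONSEQUENCES AND DISCUSSION

### A. EE-Optimal Precoding with a Fading Direct Link

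**Corollary 1:** *With an isotropic direct link, restricting to SVD designs does not change the maximum rate or the minimum of $E_b$, under any per-node power limits and any minimum-rate requirement. The rate (6) is concave in the power vector of each node when the other power vectors are fixed.*

*Proof:* The first claim follows from Theorem 1. For the second, note that $g(c,t)$ is concave and nondecreasing in $c$.

For an RN, $g_i=g(a_{l,i}p_{l,i},t')$ with $t'\in[0,1)$ independent of that node's powers. Also, (6) equals $\mathbb E\ln|\mathrm{diag}(g_i)+\mathrm{diag}(q_i)^{1/2}A_0\,\mathrm{diag}(q_i)^{1/2}|$, which is concave and increasing in $(g_i)$.

For the SN, write

$$\Phi=\sum_i\ln g_i+\mathbb E\ln\left|I+H_0\,\mathrm{diag}(e_i)H_0^\dagger\right|,\qquad e_i=\frac{q_i}{g_i}=(1-t_i)q_i+\frac{t_iq_i}{1+a_{1,i}q_i}.$$

Each $e_i$ is concave in $q_i$, and the expectation is concave and nondecreasing in $(e_i)$. ∎

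The search over matrices is thus replaced by a search over at most $Ln$ powers. As without a direct link [8], this allocation is not jointly concave in general. We do not claim that alternating between nodes always solves it globally.

Theorem 1 also covers the noisy-CSI rate obtained by treating i.i.d. estimation errors as Gaussian noise [15]. That noise is white and depends on the precoders only through the transmit powers, so for given powers it merely rescales the estimated channels. The powers can be kept unchanged by assigning any unused relay power to the first stream, which cannot decrease (6).

### B. Explicit Solution for a Scaled-Unitary Direct Link

Let $L=2$ and $A_0=hI$ with $h>0$. Then (6) is a sum over modes. For prices $\lambda,\mu>0$, define

$$\mathcal L_i(\lambda,\mu)=\max_{p,p'\ge0}\left\{\ln\left(1+hp+\frac{a_{1,i}a_{2,i}\,pp'}{1+a_{1,i}p+a_{2,i}p'}\right)-\lambda p-\mu p'\right\}.\tag{15}$$

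This maximum is explicit. Put

$$\chi(x)=h+(h+a_{1,i})a_{2,i}x,\qquad \psi(x)=(1+a_{2,i}x)(\lambda+\mu a_{1,i}x).$$

Then (15) is attained at

$$p=(1+a_{2,i}x)\left[\frac1{\psi(x)}-\frac1{\chi(x)}\right]_+,\qquad p'=x(1+a_{1,i}p).\tag{16}$$

If $a_{1,i}a_{2,i}=0$, then $x=0$. Otherwise, $x$ is the best among $0$ and the positive roots of the quartic

$$(\chi'\psi-\chi\psi')(\chi-\psi)=\mu\chi^2\psi.\tag{17}$$

We also allow *block precoding*, in which the SN and RN apply arbitrary matrices to $m$ channel uses at once. This is (1) with channels $I_m\otimes H_l$, with rate and powers divided by $m$. The *linear relaying capacity* $C_{\rm lin}(P_1,P_2)$ is the supremum of the rate over all $m$ and all precoders meeting the power limits $P_1,P_2$.

**Corollary 2:** *Let $L=2$ and $A_0=hI$ with $h>0$, and let $H_1,H_2$ be arbitrary.*

*1) Without power limits, the global minimum $E_b^\star$ of (4) is the unique positive solution of*

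$$E_b^\star\sum_{i=1}^n\mathcal L_i\!\left(\frac{\Delta_1}{E_b^\star},\frac{\Delta_2}{E_b^\star}\right)=P_c.\tag{18}$$

*It is attained by (5) with the powers (16) at these prices. Block precoding does not lower it.*

*2) For $P_1,P_2>0$,*

$$C_{\rm lin}(P_1,P_2)=\inf_{\lambda,\mu>0}\left\{\lambda P_1+\mu P_2+\sum_{i=1}^n\mathcal L_i(\lambda,\mu)\right\}.\tag{19}$$

Appendix E proves (16)–(19). Part 1) uses Dinkelbach's parametrization [16] and needs neither alternation nor restarts. Part 2) extends the single-antenna result of [12] to arbitrary MIMO hops.

### C. Direct Links That Are Not Isotropic

Theorem 1 gives a guarantee in the full-CSI setting of [11] when the direct link is well conditioned.

**Corollary 3:** *Let $H_0$ be fixed and known, with $0\prec h_-I\preceq A_0\preceq h_+I$. Under any positive per-node power limits, an SVD design that is EE-optimal for $A_0=h_+I$ has, on the actual channel, an energy per nat at most $h_+/h_-$ times the global minimum.*

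*Proof:* For $X\succeq0$ and $0\le\kappa\le1$, we have $\ln|I+\kappa X|\ge\kappa\ln|I+X|$. Since $\Omega^{-1}\succeq I$ in (3), every design satisfies

$$\frac{h_-}{h_+}R_\Sigma(h_+I)\le R_\Sigma(A_0)\le R_\Sigma(h_+I).$$

The powers do not depend on $A_0$, so Theorem 1 gives the claim. ∎

Exact optimality can fail without isotropy, even when all three channels are diagonal.

*Example 1:* Let $L=2$, $n=2$ and $\delta=0.01$, with unit power limits and

$$H_0=\mathrm{diag}(0,\sqrt\delta/2),\qquad H_1=\mathrm{diag}(\sqrt3,1),\qquad H_2=\mathrm{diag}(\sqrt\delta,0).$$

Consider designs with diagonal $Q$ in which $G_2$ has at most one nonzero entry per row and column. They include the SVD designs and their versions with any other pairing. Only one first-hop mode is forwarded. If its SNR is $c$, then $\ln(1+x)\le x$ gives

$$R_\Sigma\le\delta\left(\frac{1-q_1}{4}+\frac{c}{1+c}\right).$$

If mode 2 is forwarded, then $c\le1$ and the bound is at most $0.75\,\delta$. If mode 1 is forwarded, put $w=1+3q_1$. The bound becomes

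$$\delta\left(\frac43-\frac w{12}-\frac1w\right)\le\delta\left(\frac43-\frac1{\sqrt3}\right)<0.756\,\delta.$$

Now send one stream along $(1,1)^T/\sqrt2$, and let the RN combine its two inputs with a matched filter. The first-hop SNR is $2$, and

$$R_\Sigma=\ln\left(1+\frac\delta8+\frac{2\delta}{3+\delta}\right)>0.786\,\delta.$$

Thus mixing the modes is strictly better than every diagonal design.

## V. CONCLUSION

For an isotropic direct link and known hops, SVD precoding with sorted pairing is jointly optimal for rate and EE, whatever the numbers of antennas and hops. The direct link changes only the power allocation. For two hops and a scaled-unitary direct link, this yields explicit EE-optimal precoders without power limits, and the linear relaying capacity. We have not solved the joint problem for an arbitrary known direct link, and Example 1 shows that its solution can have a different structure. An efficient global method for the power allocation under a fading direct link is a further open task.

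## APPENDIX

We use the following standard facts. Facts F1–F4 can be found in [17].

- **F1.** Singular values satisfy $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$ for all $k$.
- **F2.** Let $x,t\in\mathbb R^n$ be nonnegative and nonincreasing, with $\prod_{i\le k}x_i\le\prod_{i\le k}t_i$ for all $k$. Then $x$ is weakly majorized by $t$, and so is entrywise at most some convex combination of permutations of $t$.
- **F3.** For Hermitian $X,Y$, the trace $\mathrm{tr}\{XY\}$ is at least the sum of the products of their eigenvalues taken in opposite orders.
- **F4.** A differentiable symmetric convex function $F$ satisfies $(x_i-x_j)(\partial_iF-\partial_jF)\ge0$.
- **F5.** For $X\succeq0$, the map $\Omega\mapsto\ln|\Omega^{-1}+X|$ is convex and nonincreasing on $\Omega\succ0$.

For F5, take $X\succ0$ and write the map as $\ln|X|+\ln|\Omega+X^{-1}|-\ln|\Omega|$. This is convex because Gaussian mutual information is convex in the noise covariance [18]. Singular $X$ follows by continuity, and monotonicity is immediate.

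### A. Proof of Proposition 1

Put $F_1=H_1R$ and $F_l=H_lG_l\Sigma_{l-1}^{1/2}$ for $l\ge2$. Then $\Sigma_l=I+F_lF_l^\dagger$.

Let $H_l^+$ be the pseudo-inverse of $H_l$. Since $H_l^+H_l$ is an orthogonal projection,

$$P_l\ge\mathrm{tr}\{H_l^+F_lF_l^\dagger(H_l^+)^\dagger\}=\mathrm{tr}\{(H_lH_l^\dagger)^+F_lF_l^\dagger\}.$$

Both factors in the last trace are supported on the range of $H_l$. Applying F3 on that range gives (9).

Next, let $C_l=\Sigma_l^{-1/2}F_l$. For $l\ge2$, its squared singular values are $c_{l,i}/(1+c_{l,i})$. By induction in (1), the cross-covariance of $\Sigma_L^{-1/2}y_L$ and $s$ is $C_L\cdots C_1$. Since $C_1^\dagger C_1=C^2$, we can write $C_1=VC$ with $V$ a partial isometry. Therefore

$$\Omega=I-CTC,\qquad T=(C_L\cdots C_2V)^\dagger(C_L\cdots C_2V).$$

By F1 and F2, there are unitary matrices $O_k$ and convex weights $\alpha_k$ with $T\preceq\sum_k\alpha_kO_k\widehat TO_k^\dagger$. By F5, the rate (3) is nondecreasing and convex in $T$ on $0\preceq T\preceq I$. Hence $R_\Sigma\le\sum_k\alpha_kJ(R,O_k)$, and one of the $O_k$ has the required property. ∎

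### B. Proof of Proposition 2

Put $\Pi=Q^{-1}$ and $Z=[N,Q]$. Then $Z^\dagger=-Z$ and $[\Pi,N]=\Pi Z\Pi$. From (13),

$$[Y,Q]=[W,Q]+\Pi Z+Z\Pi,\qquad [Y,N]=-\Pi Z\Pi+\Pi Z\Pi N+N\Pi Z\Pi.$$

The hypothesis $\lambda[Y,Q]=[Y,N]$ therefore reads

$$-\lambda[W,Q]=\lambda(\Pi Z+Z\Pi)+\Pi Z\Pi-\Pi Z\Pi N-N\Pi Z\Pi.\tag{20}$$

Multiply on the left by $Z^\dagger$ and take the trace. By cyclicity and $Z^\dagger=-Z$, the right side becomes

$$\mathrm{tr}\{Z^\dagger\Pi Z(2\lambda I+\Pi-\Pi N-N\Pi)\}=\mathrm{tr}\{Z^\dagger\Pi Z(W+\lambda I-Y)\}.$$

Write $W=\mathrm{diag}(w_i)$, and let $\zeta_j$ be column $j$ of $Z$. Since $Z_{ij}=(\nu_i-\nu_j)Q_{ij}$, we obtain

$$\mathrm{tr}\{Z^\dagger\Pi ZY\}=\sum_j(w_j+\lambda)\,\zeta_j^\dagger\Pi\zeta_j-\lambda\sum_{i,j}(\nu_i-\nu_j)(w_j-w_i)|Q_{ij}|^2.\tag{21}$$

Put $\theta_i=\nu_i/e_i$, so that $w_i=\theta_i(1/\nu_i-1)$. We compare both sums in (21) with

$$\Xi=\sum_{i,j}\frac{\max\{\theta_i,\theta_j\}}{\nu_i\nu_j}|Z_{ij}|^2.$$

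*1) The second sum is at least $\Xi$.* Terms with $\nu_i=\nu_j$ vanish in both. If $\nu_i>\nu_j$, then (12) forces $e_i>e_j$, and hence $\theta_i\le\theta_j$. As $1/\nu_i-1>0$,

$$w_j-w_i\ge\theta_j\left(\frac1{\nu_j}-\frac1{\nu_i}\right)=\frac{\max\{\theta_i,\theta_j\}}{\nu_i\nu_j}(\nu_i-\nu_j).$$

The case $\nu_i<\nu_j$ is symmetric.

*2) The first sum is at most $\lambda\Xi$.* We have

$$w_j+\lambda=\frac{(1-\nu_j)\theta_j+\nu_j\lambda}{\nu_j}\le\frac{\max\{\theta_j,\lambda\}}{\nu_j}.$$

The hypotheses give two upper bounds on $\Pi$, and we choose between them separately for each column. If $\theta_j\ge\lambda$, use $\Pi\preceq\lambda N^{-1}$ to get

$$(w_j+\lambda)\,\zeta_j^\dagger\Pi\zeta_j\le\lambda\sum_i\frac{\theta_j}{\nu_i\nu_j}|Z_{ij}|^2.$$

If $\theta_j<\lambda$, use $\Pi\preceq E^{-1}=\mathrm{diag}(\theta_i/\nu_i)$ to get

$$(w_j+\lambda)\,\zeta_j^\dagger\Pi\zeta_j\le\lambda\sum_i\frac{\theta_i}{\nu_i\nu_j}|Z_{ij}|^2.$$

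Summing over $j$ proves the bound.

Thus (21) gives $\mathrm{tr}\{Z^\dagger\Pi ZY\}\le0$. This trace is the squared Frobenius norm of $\Pi^{1/2}ZY^{1/2}$, so $Z=0$. Equation (20) then gives $[W,Q]=0$. Hence $Q$ commutes with $E=(I-N)W^{-1}$. ∎

### C. Proof of Proposition 3

*1) The gradient of $\varphi$.* Write $\varphi(E)=f(E)-\ln|E|$, where $f(E)=\mathbb E\ln|I+H_0EH_0^\dagger|$. The gradient of the integrand lies between $0$ and $E^{-1}$, so we may differentiate under the expectation.

By isotropy, $f$ is unitarily invariant. Therefore $\nabla f(E)$ commutes with every unitary that commutes with $E$, and so is a function of $E$. Work in an eigenbasis, with $E=\mathrm{diag}(e_i)$. There $f$ is symmetric and concave in $(e_i)$. Moreover,

$$|I+EA_0|=\sum_{\mathcal I\subseteq\{1,\dots,n\}}|A_0[\mathcal I]|\prod_{i\in\mathcal I}e_i,$$

where the principal minors $|A_0[\mathcal I]|$ are nonnegative and the empty minor is $1$. Hence $f$ is convex in $(\ln e_i)$, and $0\le e_i\partial_if<1$.

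Apply F4 in both sets of variables, using symmetry when $e_i=e_j$. It follows that $e_i\ge e_j$ implies $\partial_if\le\partial_jf$ and $e_i\partial_if\ge e_j\partial_jf$. Define

$$W=-(1-\varepsilon)\nabla\varphi(E),\qquad N=I-EW.$$

The eigenvalues of $N$ are $\nu_i=\varepsilon+(1-\varepsilon)e_i\partial_if$. They lie in $(0,1)$ and satisfy (12). In particular, $W\succ0$.

*2) Stationarity.* Differentiating $E^{-1}=Q^{-1}+K^{-1}$ gives $dJ_\varepsilon=\mathrm{tr}\{X\,dQ\}-\mathrm{tr}\{M\,dK\}$, where

$$X=Q^{-1}-Q^{-1}EWEQ^{-1},\qquad M=K^{-1}EWEK^{-1}\succ0.$$

The feasible $S$ form a relatively open subset of a sphere. By (10), at a stationary point there is a real multiplier $\lambda$ such that

$$(X-\lambda I)S=MS\widehat D.\tag{22}$$

If a product of two positive definite matrices is Hermitian, then the factors commute and the product is positive definite. Applying this to $S^\dagger(X-\lambda I)S=(S^\dagger MS)\widehat D$ gives $X-\lambda I\succ0$. Hence

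$$Y:=X-\lambda I+M\succ0.$$

Substituting $K^{-1}E=I-Q^{-1}E$ and $EW=I-N$ shows that this $Y$ is the matrix (13).

Multiplying (22) on the right by $S^\dagger$ gives $(X-\lambda I)(Q+B)=M(K-B)$. Also,

$$MK-XQ=(I-Q^{-1}E)WE-I+Q^{-1}EWE=-N.$$

Together, these identities yield

$$YB=\lambda Q-N.\tag{23}$$

The right side is Hermitian, so $Y$ and $B$ commute and $\lambda Q\succ N\succ0$. Thus $\lambda>0$, and $Y$ commutes with $\lambda Q-N$. Finally, $Q\succ E$ by (10). Proposition 2 now gives $[Q,E]=0$.

*3) Diagonalization.* The matrices $N$, $W$, $K$, $Y$ and $B=Y^{-1}(\lambda Q-N)$ are all diagonal in a common eigenbasis of $Q$ and $E$. Order this basis so that $B$ has entries $b_i=1/a_{1,i}$, and let $k_i$ be the entries of $K$.

The matrix $(Q+B)(Q+K)^{-1}=S\widehat TS^{-1}$ has eigenvalues $t_1,\dots,t_n$. So $(q_i+b_i)/(q_i+k_i)=t_{\pi(i)}$ for some permutation $\pi$, and

$$e_i=q_i-\frac{q_i^2}{q_i+k_i}=q_i-\frac{t_{\pi(i)}q_i^2}{q_i+b_i}=\frac{q_i}{g(a_{1,i}q_i,t_{\pi(i)})}.$$

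By unitary invariance of $\varphi$, the value $J=\ln|Q|+\varphi(E)$ equals (6). ∎

### D. Proof of Proposition 4

Describe stream $k$ by its power $q_k$, first-hop gain $a_k$ and relay-chain parameter $t_k$, and put $c_k=a_kq_k$. By isotropy, relabeling the streams leaves $\Phi$ unchanged.

Suppose $a_i<a_j$ and $t_i>t_j$. We show that $a_j$ can be paired with $t_i$, and $a_i$ with $t_j$, without lowering $\Phi$, while the two powers stay positive with the same sum. Each such step strictly increases $\sum_ka_kt_k$, so finitely many steps reach the sorted pairing.

With the other streams fixed, the principal-minor expansion of the determinant in (6) has the form

$$m_0g_ig_j+m_1q_ig_j+m_2q_jg_i+m_3q_iq_j,$$

with random coefficients $m_0>0$ and $m_1,m_2,m_3\ge0$. Exchanging indices $i$ and $j$ in $A_0$ preserves its law, fixes $m_0,m_3$, and exchanges $m_1,m_2$. Put $\alpha=m_0g_ig_j+m_3q_iq_j$ and $\xi=q_ig_j+q_jg_i$. Adding the two expressions for $\Phi$ gives

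$$2\Phi=\mathbb E\ln\left[\alpha^2+(m_1+m_2)\alpha\xi+m_1m_2\xi^2+(m_1-m_2)^2g_ig_jq_iq_j\right].$$

Thus $\Phi$ is a nondecreasing function of the three quantities

$$g_ig_j,\qquad q_iq_j,\qquad \xi.\tag{24}$$

*Case 1: $c_i\ge c_j$.* Then $g_i\ge g_j$. Exchange $a_i$ and $a_j$, and set $q_i'=\kappa c_i/a_j$ and $q_j'=\kappa c_j/a_i$, with $\kappa$ chosen to preserve the sum of the powers. Since $(c_i-c_j)(1/a_i-1/a_j)\ge0$, we have $\kappa\ge1$.

Both first-hop SNRs are multiplied by $\kappa$, so neither $g_i$ nor $g_j$ decreases. Also $q_i'q_j'=\kappa^2q_iq_j$ and $q_j'\ge q_j$, whence

$$\xi'\ge q_i'g_j+q_j'g_i=\xi+(q_j'-q_j)(g_i-g_j)\ge\xi.$$

No quantity in (24) decreases.

*Case 2: $c_i<c_j$ and $q_i\ge q_j$.* Exchange $t_i$ and $t_j$, keeping the powers. The ratio

$$\frac{g(c,t_i)}{g(c,t_j)}=\frac{1+(1-t_j)c}{1+(1-t_i)c}$$

is at least $1$ and nondecreasing in $c$, so $g_ig_j$ does not decrease. Since $g(c,t_j)$ is also nondecreasing, $d(c)=g(c,t_i)-g(c,t_j)$ is nonnegative and nondecreasing. Hence $\xi'-\xi=q_id(c_j)-q_jd(c_i)\ge0$.

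*Case 3: $q_i<q_j$.* Keep the powers and write

$$\Phi=\sum_k\ln q_k+\varphi(\mathrm{diag}(e_k)),\qquad e_k=q_k-\frac{t_kq_k^2}{q_k+b_k},\qquad b_k=\frac1{a_k}.$$

By F5, $\varphi$ lies above its tangent plane. Put $\eta_k=-(\partial\varphi/\partial e_k)\,q_k^2/(q_k+b_k)$, which is positive by Appendix C. Exchanging $t_i,t_j$, or exchanging $a_i,a_j$, changes $\Phi$ by at least

$$(t_i-t_j)(\eta_j-\eta_i)\qquad\text{or}\qquad(b_i-b_j)\left(\frac{t_i\eta_i}{q_i+b_j}-\frac{t_j\eta_j}{q_j+b_i}\right),$$

respectively. If $\eta_j\ge\eta_i$, the first expression is nonnegative. Otherwise the second is positive, because $b_i>b_j$, $t_i>t_j$ and $q_i+b_j<q_j+b_i$.

The three cases are exhaustive. ∎

### E. Proof of Corollary 2

*1) The scalar problem.* Substitute $p'=x(1+a_{1,i}p)$ in (15). The objective becomes

$$\ln\left(1+\frac{p\chi}{1+a_{2,i}x}\right)-\frac{p\psi}{1+a_{2,i}x}-\mu x.$$

Maximizing over $p$ gives (16). The resulting value is $\ln(\chi/\psi)-1+\psi/\chi-\mu x$ if $\chi>\psi$, and $-\mu x$ otherwise. The value at $x=0$ is nonnegative, so a positive maximizer has $\chi>\psi$ and zero derivative, which is (17).

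If $a_{1,i}a_{2,i}>0$, the difference of the two sides of (17) has leading coefficient $-\mu^2h(h+a_{1,i})a_{1,i}a_{2,i}^3\ne0$, so it is a quartic. If $a_{1,i}a_{2,i}=0$, then $p'=0$ is optimal in (15).

*2) A bound for all block lengths.* The block channel has direct-link Gram matrix $hI_{mn}$, so Theorem 1 applies to it. Its sorted pairing contains each pair $(a_{1,i},a_{2,i})$, $i\le n$, with multiplicity $m$. Therefore every block design satisfies, per channel use,

$$R_\Sigma-\lambda P_1-\mu P_2\le\sum_{i=1}^n\mathcal L_i(\lambda,\mu).\tag{25}$$

Equality holds for $m=1$ with the powers (16).

*3) Energy.* By (25),

$$\Psi(\rho):=\rho\sum_i\mathcal L_i(\Delta_1/\rho,\Delta_2/\rho)=\max\{\rho R_\Sigma-\Delta_1P_1-\Delta_2P_2\},$$

where the maximum is over all designs and block lengths. This function is finite, convex and nondecreasing on $\rho>0$. It vanishes for small $\rho$, because $R_\Sigma\le(h+a_{1,1})P_1$, and it is unbounded, because $h>0$. So $\Psi(\rho)=P_c$ has exactly one solution $E_b^\star$.

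Every design then satisfies $P_c+\Delta_1P_1+\Delta_2P_2\ge E_b^\star R_\Sigma$. The maximizing design attains equality and has positive rate. This proves part 1).

*4) Capacity.* Inequality (25) shows that $C_{\rm lin}$ is at most the right side of (19). For the converse inequality, $C_{\rm lin}$ is nondecreasing, and concatenating blocks shows that it is concave on the open quadrant. It therefore has a supergradient $(\lambda,\mu)\ge0$ at $(P_1,P_2)$. By monotonicity, the supergradient inequality extends to the boundary of the quadrant.

For $\delta>0$, apply that inequality to the design attaining (25) at prices $(\lambda+\delta,\mu+\delta)$. This gives

$$\sum_i\mathcal L_i(\lambda+\delta,\mu+\delta)\le C_{\rm lin}(P_1,P_2)-\lambda P_1-\mu P_2.$$

Hence the infimum in (19) is at most $C_{\rm lin}(P_1,P_2)+\delta(P_1+P_2)$. Letting $\delta\to0$ completes the proof. ∎
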